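# A Short Proof of a Corrected Error Bound for Learning-based Formation Control with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian processes allow a team of double integrator agents to compensate unknown dynamics while forming a rigid shape. Beckers, Hirche and Colombo state that, with high probability, the formation error is ultimately at most $\sqrt2$ times the bound on the model error. This statement is false in its printed generality, as we show with two agents. We prove a corrected statement for the same control law by differentiating one sum of three squares. It covers all positive gains and all solutions that remain in the compact domain of the model, provided the rigidity matrix has full row rank there. The factor $\sqrt2$ is replaced by one that depends on the gains and the geometry. Near the desired shape, $\sqrt2$ is recovered under explicit conditions, which the gains and shape of the original example satisfy.

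## 1 Introduction

Keeping prescribed distances between neighbors is a basic way of coordinating a group of robots [2]. For double integrator agents with known dynamics, the damped gradient law locally stabilizes infinitesimally rigid shapes [3], [4]. When part of the dynamics is unknown, it can be learned from data, and one asks how the remaining model error affects the formation.

Beckers, Hirche and Colombo [1] address this question with Gaussian process (GP) models. Their Theorem 1 asserts the following for every infinitesimally and minimally rigid shape and all positive gains. If $\bar\Delta$ is their bound on the model error over a compact set $\Omega$, then the vector $E$ of squared distance errors and velocities satisfies, on $\Omega$,

$$\mathrm P\Big\{\|E(t)\|\le\sqrt2\,\max_\Omega\bar\Delta\ \text{ for all } t\ge T_\delta\Big\}\ge\delta. \tag{1}$$

Their argument, which reappears for flocking in [5], embeds the closed loop in a one-parameter family of systems. It invokes a lemma of [6] and then estimates a Lyapunov function along another member of the family. That lemma compares equilibria and their linearizations, and does not transfer ultimate bounds.

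Among valid arguments, the closest one known to us is that of Suttner and Sun [7]. They prove local exponential stability of the undisturbed system, with unspecified constants, by Chetaev's device of adding a small cross term to the energy. Related Lyapunov functions are used for the heavy ball equation [8]. Shifted velocities are familiar from backstepping, which is applied to rigid formations in [9].

This article gives a direct proof of a corrected form of (1). **We do not prove (1) as printed, because it is false.** It can fail for small gains and for small shapes, even arbitrarily close to the desired formation. It can also fail at degenerate configurations, whatever the gain. Our results are as follows.

- Theorem 1 proves (1), with an explicit factor in place of $\sqrt2$, for solutions that remain in $\Omega$. It assumes that the rigidity matrix has full row rank on $\Omega$, as the proof in [1] also requires. Neither the initial error nor the model error has to be small.
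- Corollary 1 gives a local version with no rank assumption on $\Omega$, and conditions on the gains and the shape under which the factor is $\sqrt2$.

Our Lyapunov function is of Chetaev's type, but we build the cross term from the pseudoinverse of the rigidity matrix instead of the gradient used in [7]. The damping of the distance error then appears as an identity. No auxiliary system, linearization or imported estimate on the potential is needed. The bound on the model error is also proved here, so no lemma of [1] is used.

Section 2 fixes the definitions and Section 3 bounds the model error. Section 4 contains the main proof. Section 5 gives the counterexamples and revisits the example of [1].

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $A\succeq B$ means that $A-B$ is positive semidefinite. The norm of the reproducing kernel Hilbert space (RKHS) of a kernel $k$ is $\|\cdot\|_k$. As in [1], $\delta\in(0,1)$ is the probability of success.

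## 2 Background and Definitions

### 2.1 Gaussian process models

Take a kernel $k$, a parameter $\sigma>0$, inputs $q^1,\dots,q^m$ and a vector $y\in\mathbb R^m$ of scalar outputs. Let $G=(k(q^l,q^{l'}))_{l,l'}$ and $\mathbf k(q)=(k(q,q^l))_l$. The GP mean and variance are [10]

$$\mu(q)=\mathbf k(q)^\top Ay,\qquad \operatorname{var}(q)=k(q,q)-\mathbf k(q)^\top A\,\mathbf k(q),\qquad A=(G+\sigma^2I)^{-1}.$$

Vector-valued functions are modeled componentwise.

### 2.2 Rigid formations

Let $p\in\mathbb R^{dn}$ stack the positions of $n\ge2$ agents in dimension $d\in\{2,3\}$. Let $v=\dot p$, and write $q=(p,v)$ for the state. Each edge $(i,j)$ of an undirected graph has a desired length $d_{ij}$ and an error $\|p_i-p_j\|^2-d_{ij}^2$. These errors form the vector $e$, and we put $E=(e,v)$. The rigidity matrix is $R=\frac12\,\partial e/\partial p$, so that $\dot e=2Rv$.

The desired shape $\mathcal S=\{p:e(p)=0\}$, assumed nonempty, is *infinitesimally and minimally rigid* if the number of edges and the rank of $R$ on $\mathcal S$ both equal $dn-d(d+1)/2$, see [11]. In that case $R$ has full row rank on $\mathcal S$.

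Wherever $R$ has full row rank, define

$$x=R^\top(RR^\top)^{-1}e.$$

We call numbers $\lambda>0$ and $L\ge1$ *admissible* for a set of states if $RR^\top\succeq\lambda I$ and $\|\partial x/\partial p\|\le2L$ on that set. By continuity, they exist for every compact set on which $R$ has full row rank. Since $\|x\|^2=e^\top(RR^\top)^{-1}e$, any motion in the set satisfies

$$e^\top Rx=\|e\|^2,\qquad \|x\|^2\le\|e\|^2/\lambda,\qquad \|\dot x\|\le2L\|v\|. \tag{2}$$

## 3 Modeling the agents with Gaussian processes

As in [1], the agents obey

$$\dot p=v,\qquad \dot v=u+\hat f(q)+\rho(q), \tag{3}$$

where $\hat f$ is known and $\rho$ is unknown. Each agent records its own state and its own block of $\dot v-u-\hat f$. Every scalar component $\rho_j$, $j=1,\dots,dn$, has a GP model whose kernel depends only on the state of the agent concerned.

**Assumption 1.** The data sets change finitely often and are constant from a time $T$ on, when each has $m$ points.

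**Assumption 2.** The kernels are continuous, and $\|\rho_j\|_k<\infty$ for all $j$, on a compact set $\Omega\subset\mathbb R^{2dn}$ that contains the training inputs.

From now on, $\mu_j$, $\operatorname{var}_j$ and $G_j$ refer to the final data sets. The recorded outputs are *exact* values of $\rho$, as in [1, Eq. (17)]. We also allow *noisy* outputs. In that case $m$, $\sigma$ and the kernels are fixed in advance. Each sample of $\rho_j$ then carries an $\mathcal N(0,\sigma^2)$ error that is independent of the collection of current and earlier inputs and earlier errors. The inputs may depend on earlier errors, as they do in closed loop.

The next lemma is a known confidence bound [12]. For Gaussian noise, the usual mixture argument reduces to a likelihood ratio.

**Lemma 1.** *Under Assumptions 1 and 2, put $\beta_j=\|\rho_j\|_k$ for exact outputs. For noisy outputs, put*

$$\beta_j=\|\rho_j\|_k+\sqrt{2g_j+2\ln\tfrac{dn}{1-\delta}},\qquad g_j=\tfrac12\ln\det(I+\sigma^{-2}G_j).$$

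*Then, with probability at least $\delta$, and surely for exact outputs,*

$$|\rho_j(q)-\mu_j(q)|\le\beta_j\sqrt{\operatorname{var}_j(q)}\qquad\text{for all } j\text{ and all } q\in\Omega.$$

*Proof:* Fix $j$ and omit it. Let $\phi=k(q,\cdot)$, and let $\Phi$ evaluate functions of the RKHS at the inputs. Thus $G=\Phi\Phi^*$ and $y=\Phi\rho+\eta$, where $\eta$ is the noise. The operator $M=I+\sigma^{-2}\Phi^*\Phi\succeq I$ satisfies $M^{-1}=I-\Phi^*A\Phi$ and $\Phi^*A=\sigma^{-2}M^{-1}\Phi^*$. Hence

$$\operatorname{var}(q)=\langle\phi,M^{-1}\phi\rangle,\qquad \rho(q)-\mu(q)=\langle\phi,M^{-1}(\rho-\sigma^{-2}\Phi^*\eta)\rangle.$$

The Cauchy–Schwarz inequality for $\langle\cdot,M^{-1}\cdot\rangle$ gives

$$|\rho(q)-\mu(q)|\le\big(\|\rho\|_k+\sqrt Q\big)\sqrt{\operatorname{var}(q)},\qquad Q=\eta^\top(\sigma^{-2}I-A)\eta.$$

For exact outputs $Q=0$, and we are done.

Otherwise, $\exp(Q/2-g)$ is the ratio of the densities of $\mathcal N(0,G+\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$ at $\eta$. Factor both into successive conditional densities. The $l$-th numerator is a probability density in $\eta_l$ determined by $q^1,\dots,q^l,\eta_1,\dots,\eta_{l-1}$. The $l$-th denominator is the true density of $\eta_l$ given these variables. Each quotient therefore has conditional mean one, and the product has mean one. By Markov's inequality, $Q>2g+2\ln\frac{dn}{1-\delta}$ has probability at most $(1-\delta)/(dn)$. A union bound over $j$ finishes the proof. $\square$

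In what follows, $\Delta$ is any positive number with

$$\Delta\ge\max_{q\in\Omega}\Big(\sum_j\beta_j^2\operatorname{var}_j(q)\Big)^{1/2}. \tag{4}$$

On the event of Lemma 1 we have $\|\rho-\mu\|\le\Delta$ throughout $\Omega$. The stability argument uses only this inequality, so any other valid confidence bound can replace (4).

**Remark 1.** In [1], $\bar\Delta$ is a bounded majorant of $(\sum_j\tilde\beta_j^2\operatorname{var}_j)^{1/2}$, with coefficients taken from [13]:

$$\tilde\beta_j^2=2\|\rho_j\|_k^2+300\gamma_j\Lambda^3,\qquad \Lambda=\ln\frac{m+1}{1-\delta^{1/(dn)}}.$$

Here $\gamma_j\ge g_j$ is the maximum of $\frac12\ln\det(I+\sigma^{-2}G)$ over $m+1$ inputs in $\Omega$. For exact outputs $\beta_j\le\tilde\beta_j$, so we may take $\Delta=\max_\Omega\bar\Delta$ whenever this number is positive.

The same holds for noisy outputs if $m\ge1$, $\delta\ge\frac12$ and all $\gamma_j\ge\frac1{100}$. Indeed, $1-\delta^{1/(dn)}\le2(1-\delta)/(dn)$ gives $\Lambda\ge\ln\frac{dn}{1-\delta}>2$. Therefore $\beta_j^2\le2\|\rho_j\|_k^2+4\gamma_j+4\Lambda\le\tilde\beta_j^2$.

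## 4 Learning-based formation control

Let $\mathcal K$ be a positive diagonal gain matrix with smallest entry $\kappa$ and largest entry $\bar\kappa$. The control law of [1] is

$$u=-\mathcal Kv-R^\top e-\hat f-\mu. \tag{5}$$

For $t\ge T$, it turns (3) into

$$\dot e=2Rv,\qquad \dot v=-\mathcal Kv-R^\top e+w,\qquad w=\rho-\mu. \tag{6}$$

A *solution on $\Omega$* is a solution of (3), (5) with $q(t)\in\Omega$ for all $t\ge T$. This is how we read "on $\Omega$" in [1], since Assumption 2 says nothing about $\rho$ elsewhere. We do not claim that $\Omega$ is invariant.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Delta>0$ satisfy (4). Suppose that $R$ has full row rank on $\Omega$, let $\lambda,L$ be admissible for $\Omega$, and put*

$$\varepsilon=\tfrac14\min\{\kappa/L,\ \lambda/\bar\kappa\}.$$

*For every $c>\sqrt{5/(3\kappa\varepsilon)}$ there is a time $T_\delta$ such that, with probability at least $\delta$, all solutions on $\Omega$ satisfy*

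$$\|E(t)\|\le c\,\Delta\qquad\text{for all } t\ge T_\delta.$$

*In particular, one can take $c=\sqrt2$ if $\kappa\varepsilon>5/6$.*

*Proof:* We work on the event of Lemma 1, so $\|w\|\le\Delta$. Put $\xi=v+\varepsilon x$ and

$$V=\|e\|^2+\|v\|^2+\|\xi\|^2\ \ge\ \|E\|^2.$$

Let $s=v+\xi=2v+\varepsilon x$. By (6) and the identity in (2),

$$\tfrac12\dot V=2e^\top Rv+s^\top\dot v+\varepsilon\xi^\top\dot x=-\varepsilon\|e\|^2+s^\top(w-\mathcal Kv)+\varepsilon\xi^\top\dot x.$$

Young's inequality gives $s^\top w\le\Delta^2/\kappa+\frac14s^\top\mathcal Ks$. Expanding $s$ gives $\frac14s^\top\mathcal Ks-s^\top\mathcal Kv=\frac14\varepsilon^2x^\top\mathcal Kx-v^\top\mathcal Kv$. With the inequalities in (2), we obtain

$$\tfrac12\dot V\le\frac{\Delta^2}{\kappa}-\varepsilon\|e\|^2-\kappa\|v\|^2+\frac{\varepsilon^2\bar\kappa}{4\lambda}\|e\|^2+2\varepsilon L\|\xi\|\|v\|. \tag{7}$$

Write $a=\|e\|$ and $b=\sqrt L\,\|v\|$. By definition, $4\varepsilon L\le\kappa$ and $4\varepsilon\bar\kappa\le\lambda$. Multiplying these gives $16\varepsilon^2L\le\lambda$, and hence $\sqrt L\,\|\xi\|\le b+a/4$. Inserting these bounds into $V$ and (7) yields

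$$V\le N+P,\qquad \tfrac12\dot V\le\frac{\Delta^2}{\kappa}-\varepsilon(N-P),\qquad\text{where } N=a^2+2b^2,\quad P=\frac{a^2}{16}+\frac{ab}2.$$

Since $ab/2\le a^2/8+b^2/2$, we have $P\le N/4$, so $N-P\ge\frac35V$. Thus $\dot V\le-\frac65\varepsilon(V-V_\infty)$ with $V_\infty=5\Delta^2/(3\kappa\varepsilon)$. Integrating,

$$\|E(t)\|^2\le V(t)\le V_\infty+\big(V(t_0)-V_\infty\big)\exp\big(-\tfrac65\varepsilon(t-t_0)\big),\qquad t\ge t_0\ge T. \tag{8}$$

As $V_\infty<c^2\Delta^2$, the claim holds with

$$T_\delta=T+\frac5{6\varepsilon}\ln\Big(1+\frac{\max_\Omega V}{c^2\Delta^2-V_\infty}\Big).\qquad\square$$

Near a rigid shape, the factor can be expressed through the gains and the shape alone.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\Delta>0$ satisfy (4), and let $\mathcal S$ be infinitesimally and minimally rigid. Let $\lambda_{\mathcal S}$ be the least eigenvalue of $RR^\top$ over $\mathcal S$, and put*

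$$\chi=\max\Big\{\frac2\kappa,\ 2\sqrt{\frac{\bar\kappa}{\kappa\lambda_{\mathcal S}}}\Big\}.$$

*There is $r>0$, depending only on the desired formation and $\mathcal K$, with the following property. With probability at least $\delta$, solutions on $\Omega$ satisfy*

$$\|E(t)\|\le\sqrt2\,\chi\,\Delta\qquad\text{for all } t\ge T_\delta,$$

*with $T_\delta$ independent of the solution, in each of these cases:*

*(a) $\|e\|\le r$ on $\Omega$;*

*(b) $\|E(T)\|\le r/2$ and $\sqrt2\,\chi\Delta\le r$;*

*(c) $R$ has full row rank on $\Omega$ and $2\Delta^2\le\kappa\varepsilon r^2$, with $\varepsilon$ as in Theorem 1.*

*In these cases the bound $\sqrt2\,\Delta$ holds whenever $\kappa\ge2$ and $\lambda_{\mathcal S}\ge4\bar\kappa/\kappa$.*

*Proof:* On $\mathcal S$, the matrix $\partial x/\partial p=2R^\top(RR^\top)^{-1}R$ is twice an orthogonal projector. The quantities $e,R,x$ depend only on the relative positions along the edges. In the tube $\mathcal T_r=\{q:\|e\|\le r\}$, these positions range over a compact set. By continuity, small tubes have admissible numbers that tend to $(\lambda_{\mathcal S},1)$ as $r\to0$. The corresponding $\varepsilon_r$ satisfies $\kappa\varepsilon_r\to\chi^{-2}$.

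Fix $r$ with $\kappa\varepsilon_r>\frac56\chi^{-2}$. While the state is in $\Omega\cap\mathcal T_r$, estimate (8) holds with $\varepsilon_r$ and with $V_\infty<2\chi^2\Delta^2$. This proves (a).

In case (b), $\|\xi\|\le\|v\|+\|e\|/4$ gives $V(T)\le3\|E(T)\|^2<r^2$, and also $V_\infty<r^2$. By (8), there is no first time at which $\|e\|=r$. The solution therefore stays in $\mathcal T_r$, and the argument for (a) applies.

In case (c), Theorem 1 with $c=\sqrt{2/(\kappa\varepsilon)}$ confines all solutions on $\Omega$ to $\mathcal T_r$ after a common time. The argument for (a) applies from that time on. $\square$

**Remark 2.** With noisy outputs $\Delta$ can be random, but $T_\delta$ can be chosen nonrandom, provided some kernel has $\bar k=\max_\Omega k(q,q)>0$. Indeed, $T_\delta$ is nonincreasing in $\Delta$. Moreover, $\beta_j\ge1$ and $\|M\|\le1+m\bar k/\sigma^2$ give $\Delta^2\ge\bar k/(1+m\bar k/\sigma^2)$.

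**Remark 3.** For an infinitesimally and minimally rigid shape, the rank assumption in Theorem 1 can be weakened, at the price of other values of $\lambda$ and $L$. It suffices that $\Omega$ contain no incorrect equilibrium configuration, that is, no point where $h=R^\top e$ vanishes but $e$ does not.

In that case $\|h\|^2\ge\lambda\|e\|^2$ on $\Omega$ for some $\lambda>0$, by rigidity inside a small tube and by compactness outside it. Take $x=\|e\|^2h/\|h\|^2$, a multiple of Polyak's step [14], with $x=0$ where $e=0$. The first two relations in (2) are immediate. Where $e\ne0$, differentiation gives the third with

$$L=2+\frac1{2\lambda}\max_\Omega\|\partial h/\partial p\|.$$

Being continuous and zero at all other times, $x(t)$ is Lipschitz, and its derivative vanishes at almost all of those times. So (2) holds almost everywhere, which is all that the proof of Theorem 1 needs.

## 5 Examples

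**The restrictions cannot simply be dropped.** Take two agents in $\mathbb R^2=\mathbb C$, joined by one edge of desired length $D$. This shape is infinitesimally and minimally rigid, with $\lambda_{\mathcal S}=2D^2$. Let $\mathcal K=\kappa I$, $\hat f=0$ and $T=0$. For any $r\in(0,D^2)$, the matrix $R$ has full row rank on

$$\Omega=\{q:\ \|p_1\|\le D,\ \|p_2\|\le D,\ \|E\|\le r\}.$$

For $\zeta\in\mathbb C\setminus\{0\}$ and $\ell\in[D,\sqrt{D^2+r}\,]$, let the unknown force on agent $i$ be $2\zeta p_i$. Use the kernel $4|\zeta|^2p_i^\top p_i'$ and the parameter $\sigma=|\zeta|\ell$. Give each agent exact samples at the two rest states $p_1=-p_2\in\{\ell/2,\ \mathrm i\ell/2\}$. Assumptions 1 and 2 hold, with $\|\rho_j\|_k\le1$. The Gram matrix is $\sigma^2I$, so $\mu=\rho/2$ and $w_i=\zeta p_i$.

On $\Omega$ we have $\operatorname{var}_j(q)\le k(q,q)\le4\sigma^2$, and Hadamard's inequality gives $\gamma_j\le\frac32\ln5$. Hence the constant

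$$\bar\Delta=C|\zeta|\ell$$

is a majorant of the kind used in [1], for some $C$ that depends only on $\delta$. Any smaller majorant makes (1) harder to satisfy. (The printed GP formulas of [1] add $\sigma^2I$ twice. To follow them literally, use the force $\frac32\zeta p_i$; only $C$ changes.)

The closed loop is $\ddot p_1=-\kappa\dot p_1-e\,(p_1-p_2)+\zeta p_1$, together with the symmetric equation for $p_2$. It has the solution $p_1=-p_2=\frac\ell2\exp(\mathrm i\omega t)$ whenever

$$\zeta=2e-\omega^2+\mathrm i\kappa\omega,\qquad e=\ell^2-D^2.$$

1. *Small shapes.* Take $\omega=0$, a small $e>0$, and $\zeta=2e$. The solution rests in $\Omega$, and $\|E\|/\bar\Delta=1/(2C\ell)\ge1/(4CD)$. For small $D$, (1) fails for every gain.
2. *Small gains.* Take a small $\omega>0$, $e=\omega^2/2$, and $\zeta=\mathrm i\kappa\omega$. The solution rotates in $\Omega$ with $\|v\|=\omega\ell/\sqrt2$, so $\|E\|/\bar\Delta\ge1/(\sqrt2\,C\kappa)$. For small $\kappa$, (1) fails for every $D$.
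3. *Degenerate configurations.* Take $\ell=D$ and add the state $p=v=0$ to $\Omega$. This state is an equilibrium with $\|E\|=D^2$, whereas $\bar\Delta\to0$ as $\zeta\to0$. For small $\zeta$, (1) fails, whatever the gain and the length.

In each case the inequality in (1) is violated surely and at all times. The first two cases occur in arbitrarily small tubes. They show that, as a bound valid for all formations with equal gains, the factor $\chi=\max\{2/\kappa,\,2/\sqrt{\lambda_{\mathcal S}}\}$ is optimal up to a multiple depending only on $\delta$.

**The square of [1].** The example in [1] is a square of side $100$ with one diagonal, and $\mathcal K=2I$. Up to congruence, these lengths have two realizations: the square, and the square folded along its diagonal. The eigenvalues of $10^{-4}RR^\top$ are, respectively,

$$2,\ 2,\ 2,\ 3\pm\sqrt5\qquad\text{and}\qquad 1,\ 1,\ 3,\ \tfrac12\big(7\pm\sqrt{17}\big).$$

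Thus $\lambda_{\mathcal S}=(3-\sqrt5)\,10^4$ and $\chi=1$. For this shape and gain, Corollary 1 gives the factor $\sqrt2$ in each of its three cases. We do not claim that the particular simulated run in [1] falls under one of them.

## Conclusion

One sum of squares, differentiated along the actual closed loop, bounds the formation error under the GP-based control law of [1]. The bound holds with probability at least $\delta$ for solutions that remain in a compact model domain on which the rigidity matrix has full row rank. Its factor must depend on the gains and the shape. Near an infinitesimally and minimally rigid shape, the factor $\sqrt2$ is valid when $\kappa\ge2$ and $\lambda_{\mathcal S}\ge4\bar\kappa/\kappa$.
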